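# A Single Posterior for All Divergences in PAC-Bayesian Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Germain et al. [1] control the unknown term of their domain adaptation bound by the chi-squared divergence between the domains. This divergence depends on the missing target labels, and other divergences give other bounds, with other best posteriors. We ask what a learner loses by knowing neither the right divergence nor its value. The answer is a factor of exactly 2: one posterior, chosen without target labels, is within this factor of the best bound obtainable from all $f$-divergences together. It can be learned from samples of size logarithmic in the number of voters, and no finite factor is possible without unlabeled target data. For the chi-squared bound of [1], we also give a parameter-free algorithm that attains the factor 1.

## 1 Introduction

In domain adaptation (DA), a classifier is learned from labeled source data and unlabeled target data, and is evaluated on the target domain. The PAC-Bayesian analyses of this problem [1, 2, 3] bound the target risk of a Gibbs classifier, and each bound contains a term that the data do not reveal. In [1], this term is controlled by a chi-squared divergence, which the authors suggest estimating or tuning.

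Neither can be done directly, because the divergence involves the target labels. The choice of the chi-squared divergence is itself a guess about the shift. We show that both decisions can be avoided at the cost of a factor 2, and that this factor is optimal. We do not assume covariate shift, so the labeling rule may change between the domains.

Section 2 fixes the notation. Section 3 recalls earlier work and defines the bound against which we compete. Section 4 contains the new results.

## 2 PAC-Bayesian Setting

Let $X$ be the input space, $Y=\{-1,+1\}$, and $\mathcal H$ a set of $n\ge2$ voters $h:X\to Y$. A *domain* is a distribution on $X\times Y$. The source and target domains are $P_s$ and $P_t$, with marginals $D_s$ and $D_t$ on $X$. We write $P[F]$ for the expectation of $F$ under $P$. The learner receives independent samples $S=\{(x_i,y_i)\}_{i=1}^m\sim P_s^m$ and $T=\{x'_i\}_{i=1}^m\sim D_t^m$.

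**Definition 1.** For a posterior $\rho$ on $\mathcal H$, let $W_\rho(x,y)=\Pr_{h\sim\rho}(h(x)\ne y)$. On a domain $P$ with marginal $D$, the *risk* of the Gibbs classifier $G_\rho$, its *joint error* and its *disagreement* are
$$R_P(G_\rho)=P[W_\rho],\qquad e_P(\rho)=P[W_\rho^2],\qquad d_D(\rho)=2P[W_\rho(1-W_\rho)].$$

Since $W_\rho(x,1)+W_\rho(x,-1)=1$, the disagreement does not depend on the labels.

For a convex function $f$ and $Q\ll P$, let $D_f(Q\|P)=P[f(dQ/dP)]$. The choice $f(z)=(z-1)^2$ gives $\chi^2(Q\|P)$.

## 3 Domain Adaptation with an Unknown Divergence

Our starting point is the following result.

**Theorem 1** (Theorem 2 and Proposition 4 of [1]). *For every $\rho$,*
$$R_{P_t}(G_\rho)\le R_{P_s}(G_\rho)+\tfrac12\,|d_{D_t}(\rho)-d_{D_s}(\rho)|+\lambda_\rho,$$
*where $\lambda_\rho=|e_{P_t}(\rho)-e_{P_s}(\rho)|$. If the domains are mutually absolutely continuous, then $\lambda_\rho\le\sqrt{\chi^2(P_t\|P_s)\,e_{P_s}(\rho)}$.*

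Related bounds use Rényi divergences [3, 4]. Distributionally robust learning minimizes the worst risk over a divergence ball [5, 6], and takes the divergence and the radius as inputs. Li et al. [7] calibrate a Wasserstein radius from side information. For deterministic classifiers, the worst risk over an $f$-divergence ball is monotone in the source risk [8], so one minimizer serves every ball. This fails for Gibbs classifiers, which can trade source risk against joint error.

Several methods choose parameters without target labels. The balancing principle [9] selects one regularization parameter in a given bound. Importance weighting [10, 11] and pseudo-labeling [12] assume covariate shift. Under that assumption and a bounded density ratio, Dinu et al. [11] obtain a factor 2 for the excess squared loss. To our knowledge, no earlier result adapts a posterior to the divergence itself while letting the labels change.

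To treat all divergences together, we use the sharpest bound that they imply. A *test* is a measurable function $\psi:X\times Y\to[0,1]$.

**Definition 2.** For a domain $Q$, let
$$\Phi_Q(a)=\sup\{Q[\psi]:\ \psi\text{ a test},\ P_s[\psi]\le a\},\qquad U_Q(\rho)=\int_0^1\Phi_Q\big(P_s(W_\rho>c)\big)\,dc .$$

The function $\Phi_Q$ is nonnegative, nondecreasing and concave, hence subadditive. It satisfies $\Phi_Q(a)\ge a$ on $[0,1]$, and it tends to $0$ at $0$ when $Q\ll P_s$. The next fact is a form of the Hardy–Littlewood rearrangement inequality [13].

**Proposition 2.** *We have $R_Q(G_\rho)\le U_Q(\rho)$. If $Q\ll P_s$, there is a domain $Q'$ such that $R_{Q'}(G_\rho)=U_Q(\rho)$ and $D_f(Q'\|P_s)\le D_f(Q\|P_s)$ for every convex $f$.*

*Proof.* For the first claim, integrate $Q(W_\rho>c)\le\Phi_Q(P_s(W_\rho>c))$.

For the second, let $q^*$ be the decreasing rearrangement of $dQ/dP_s$ on $(0,1)$. The Neyman–Pearson lemma gives $\Phi_Q(a)=\int_0^aq^*$. Couple $Z\sim P_s$ with a uniform variable $V$ so that $W_\rho(Z)$ is a nonincreasing function of $V$. Let $Q'$ have density $\mathbf E[q^*(V)\mid Z]$. Jensen's inequality bounds its divergences, and $Q'(W_\rho>c)=\Phi_Q(P_s(W_\rho>c))$. ∎

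Thus any bound that uses the target only through upper bounds on its divergences is at least $U_Q(\rho)$. In particular, applying Cauchy–Schwarz to $Q'$ gives
$$U_Q(\rho)\le R_{P_s}(G_\rho)+\sqrt{\chi^2(Q\|P_s)\big(e_{P_s}(\rho)-R_{P_s}(G_\rho)^2\big)}.\tag{1}$$
So $U_{P_t}(\rho)$ is never larger than the chi-squared bound of Theorem 1.

## 4 New Results

### 4.1 A Posterior for All Divergences

**Theorem 3.** *For every $\mathcal H$, $P_s$ and $D_t$, there is a posterior $\hat\rho$ such that, for every domain $Q$ with marginal $D_t$,*
$$\forall\rho\text{ on }\mathcal H,\qquad R_Q(G_{\hat\rho})\le 2\,U_Q(\rho).$$

The proof uses two lemmas. The first reduces the problem to comparing two targets. Bousquet et al. [14] also use minimax duality to improve a factor 3 to 2, in density estimation.

**Lemma 4.** *Consider a family of domains $Q_i$, posteriors $\rho_i$ and real numbers $b_i,\alpha_i,\beta_i,\kappa_i$ such that*

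*(a) $R_{Q_j}(G_{\rho_i})\le\alpha_i+\beta_j$ for all $i,j$;*

*(b) $R_{Q_j}(G_{\rho_i})+\alpha_i+\beta_i\le2b_i+2b_j$ whenever $\kappa_i\le\kappa_j$.*

*Then some posterior $\hat\rho$ satisfies $R_{Q_j}(G_{\hat\rho})\le2b_j$ for all $j$.*

*Proof.* By compactness of the simplex, we may assume that the family is finite. By the minimax theorem, it suffices to find, for each distribution $\nu$ on the indices, a posterior $\rho$ with $\mathbf E_{j\sim\nu}R_{Q_j}(G_\rho)\le2\,\mathbf E_\nu b$.

Split $\nu$ at a median of $\kappa$, dividing an atom if necessary. This gives $\nu=\frac12(\nu_-+\nu_+)$, with $\kappa_i\le\kappa_j$ for $i$ in the support of $\nu_-$ and $j$ in that of $\nu_+$. Take $\rho=\mathbf E_{i\sim\nu_-}\rho_i$. Using (a) for $j\sim\nu_-$, and then (b), we get
$$\mathbf E_{j\sim\nu}R_{Q_j}(G_\rho)\le\tfrac12\,\mathbf E_{i\sim\nu_-}\mathbf E_{j\sim\nu_+}\big[\alpha_i+\beta_i+R_{Q_j}(G_{\rho_i})\big]\le\mathbf E_{\nu_-}b+\mathbf E_{\nu_+}b=2\,\mathbf E_\nu b.\qquad∎$$

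Fix a version of the source conditional distribution. At each $x$, call the less likely label *rare* and the other one *common*, breaking ties in a fixed way. Let $\eta(x)\le\frac12$ be the source probability of the rare label, and put $\theta=\eta/(1-\eta)\in[0,1]$.

We describe a domain $Q$ with marginal $D_t$ by its conditional probability $r(x)$ of the rare label. We describe a randomized classifier by its probability $u(x)$ of predicting that label. Its loss $W_u$ equals $1-u$ on the rare label and $u$ on the common one. Therefore
$$R_Q(u)=D_t[\ell(u,r)],\qquad\text{where }\ \ell(u,r)=r+u(1-2r).$$
Definition 2 extends to $U_Q(u)$. Set
$$\alpha(u)=D_t\big[|u-\theta/2|\big],\qquad\beta(Q)=R_Q(\theta/2),\qquad\kappa(Q)=D_t[r].$$

**Lemma 5.** *Let $Q$ and $Q'$ have marginal $D_t$, with $\kappa(Q)\le\kappa(Q')$. For all randomized classifiers $u$ and $u'$,*
$$R_{Q'}(u)+\alpha(u)+\beta(Q)\le2U_Q(u)+2U_{Q'}(u').\tag{2}$$

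*Proof.* Let $r$ and $r'$ describe $Q$ and $Q'$.

*Step 1: rounding.* For $c\in(0,\frac12)$, let $u_c$ equal $0$ where $u\le c$, equal $1$ where $u\ge1-c$, and equal $\frac12$ elsewhere. Then
$$\{W_{u_c}\ge\tfrac12\}=\{W_u>c\},\qquad\{W_{u_c}=1\}=\{W_u\ge1-c\}.$$
For uniform $c$, we thus have $\mathbf E_c\,u_c=u$ and $\mathbf E_c\,U_Q(u_c)=U_Q(u)$. The left side of (2) is convex in $u$, so we may assume that $u$ and $u'$ take values in $\{0,\frac12,1\}$.

Let $a_1(x)$ and $a_2(x)$ be the conditional source probabilities of $\{W_u\ge\frac12\}$ and $\{W_u=1\}$. Then
$$2U_Q(u)=\Phi_Q(D_s[a_1])+\Phi_Q(D_s[a_2]).$$
Write the left side of (2) as $D_t[\Lambda]$, with $\Lambda=\ell(u,r')+|u-\theta/2|+\ell(\theta/2,r)$. Direct computation gives:

| $u$ | $(a_1,a_2)$ | $\Lambda$ |
|---|---|---|
| $0$ | $(\eta,\eta)$ | $r'+r+\theta(1-r)$ |
| $1/2$ | $(1,0)$ | $1+(1-\theta)r$ |
| $1$ | $(1-\eta,1-\eta)$ | $2-r'+(1-\theta)r$ |

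Define $a_1',a_2'$ from $u'$ in the same way. Replacing the value $1$ of $u'$ by $0$ does not increase them, so we may assume $u'\in\{0,\frac12\}$.

*Step 2: basic tests.* We regard $a_1,a_2,a_1',a_2'$ as budgets. It suffices to find tests $\psi_1,\psi_2,\psi_1',\psi_2'$ with $P_s[\psi_k]\le D_s[a_k]$ and $P_s[\psi'_k]\le D_s[a'_k]$ such that
$$D_t[\Lambda]\le Q[\psi_1]+Q[\psi_2]+Q'[\psi_1']+Q'[\psi_2'].\tag{3}$$
At a point $x$, a test is a pair: its entry at the rare label and its entry at the common label. Its *cost* is its conditional mean under $P_s$. Its *value* is its conditional mean under $Q$, or under $Q'$ with $r'$ in place of $r$. We use eight *basic tests*:

| test | cost | value |
|---|---|---|
| $(z,z)$, for $z\in\{0,\eta,1-\eta,1\}$ | $z$ | $z$ |
| $(1,0)$ | $\eta$ | $r$ |
| $(0,\theta)$ | $\eta$ | $\theta(1-r)$ |
| $(0,1)$ | $1-\eta$ | $1-r$ |
| $(1-\frac\theta2,\frac12)$ | $(1-\eta)\big(1-\frac12(1-\theta)^2\big)\le1-\eta$ | $\frac12\big(1+(1-\theta)r\big)$ |

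*Step 3: the case $D_s[a_1]\le D_s[a_1']$.* Here $\psi_1'$ may have cost $a_1$. Take $\psi_2'=0$, and choose $\psi_1,\psi_2,\psi_1'$ with the following values:

- where $u=0$: $r$, $\theta(1-r)$ and $r'$;
- where $u=\frac12$: $1$, $0$ and $1$;
- where $u=1$: $\frac12(1+(1-\theta)r)$ twice, and $1-r'$.

The sum is at least $\Lambda$ at every point, so (3) holds.

*Step 4: the case $D_s[a_1]>D_s[a_1']$.* Let $E=\{u>0,\ u'=0\}$ and $E'=\{u=0,\ u'=\frac12\}$. We have $a_1\ge a_1'$ on $E$, and $a_1\le a_1'$ outside $E$. Hence there is $\tau\in[0,1]$ with
$$\tau\,D_s[(a_1-a_1')\mathbf 1_E]=D_s[(a_1'-a_1)\mathbf 1_{E'}].$$
Exchange the budgets $a_1$ and $a_1'$ on $E'$, and exchange them on $E$ with probability $\tau$. Both expected total budgets are unchanged. Spend the resulting budgets on basic tests as follows, where a star marks an exchange.

| $(u,u')$ | budgets | values | $\Lambda$ minus the sum of values |
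|---|---|---|---|
| $(0,0)$ | $\eta,\ \eta;\ \eta,\ \eta$ | $r,\ \theta(1-r);\ r',\ r'$ | $-r'$ |
| $(0,\frac12)^*$ | $1,\ \eta;\ \eta,\ 0$ | $1,\ \theta(1-r);\ r',\ 0$ | $r-1$ |
| $(\frac12,\frac12)$ | $1,\ 0;\ 1,\ 0$ | equal to the budgets | $(1-\theta)r-1$ |
| $(1,\frac12)$ | $1-\eta,\ 1-\eta;\ 1,\ 0$ | equal to the budgets | $(1-\theta)r-r'-(1-2\eta)$ |
| $(\frac12,0)$ | $1,\ 0;\ \eta,\ \eta$ | $1,\ 0;\ r',\ r'$ | $(1-\theta)r-2r'$ |
| $(\frac12,0)^*$ | $\eta,\ 0;\ 1,\ \eta$ | $r,\ 0;\ 1,\ r'$ | $-\theta r-r'$ |
| $(1,0)$ | $1-\eta,\ 1-\eta;\ \eta,\ \eta$ | equal to the budgets | $(1-\theta)r-r'$ |
| $(1,0)^*$ | $\eta,\ 1-\eta;\ 1-\eta,\ \eta$ | equal to the budgets | $(1-\theta)r-r'$ |

Averaging over the random exchange gives four admissible tests. Every entry of the last column is at most $r-r'$, and $D_t[r-r']=\kappa(Q)-\kappa(Q')\le0$. This proves (3). ∎

*Proof of Theorem 3.* Apply Lemma 4 to all pairs $(Q,\rho)$ in which $Q$ has marginal $D_t$. Take $b=U_Q(\rho)$, and $\alpha,\beta,\kappa$ as above. Condition (a) holds because $\ell$ is 1-Lipschitz in $u$. Condition (b) is Lemma 5. ∎

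### 4.2 On the Optimality of Theorem 3

**Proposition 6.**

*(i) The factor 2 cannot be lowered, even if $G_{\hat\rho}$ is replaced by an arbitrary randomized classifier and $U_Q$ by the right side of (1).*

*(ii) If $\hat\rho$ may not depend on $D_t$, no finite factor is possible, even against the larger bound $R_{P_s}(G_\rho)+\sqrt{\chi^2(Q\|P_s)\,e_{P_s}(\rho)}$.*

*(iii) The posterior minimizing the exact importance-weighted source risk can lose a factor arbitrarily close to 3.*

*Proof.* (i) Take one input point and the two constant voters. The source label is $+1$ with a small probability $\eta>0$. For $Q_1=P_s$, the best bound (1) is $\eta$. For the domain $Q_2$ whose label is always $+1$, the uniform posterior has bound $\frac12$. Every classifier satisfies $R_{Q_1}(u)+R_{Q_2}(u)\ge1-\eta$. The factor is therefore at least $(1-\eta)/(\eta+\frac12)$, which tends to 2.

(ii) Let $X=\{0,1\}\times\{1,\dots,N^3\}$ with $N\ge2$, and let all labels be $+1$. The coordinates are independent and the second is uniform. The first equals $1$ with probability $N^{-4}$ under $P_s$ and $N^{-2}$ under $Q$, so that $\chi^2(Q\|P_s)\le1$. The voter $h_0$ errs exactly when the first coordinate is $1$. For $j\ge1$, the voter $h_j$ errs exactly when the second coordinate is $j$.

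For the target $P_s$, the voter $h_0$ has bound $N^{-4}$. For the target $Q$, the uniform posterior on the other voters has bound at most $2N^{-3}$. A posterior with weight $z$ on $h_0$ has risks at least $(1-z)N^{-3}$ and $zN^{-2}$ on these two targets. One of the two ratios is at least $N/3$.

(iii) Let $X=\{0,1,2\}$, and let $h_i$ predict $-1$ only at the point $i$. For small $\eta>0$, take
$$D_s=(1-\eta,\tfrac\eta2,\tfrac\eta2),\qquad D_t=(\tfrac13-2\eta,\tfrac13+\eta,\tfrac13+\eta).$$
The source label is $+1$ at $0$, and is $+1$ with probability $1-\eta$ elsewhere. With weights $dD_t/dD_s$, the source risk of $h_0$ is below $\frac13$, while those of $h_1$ and $h_2$ equal $\frac13+\eta$. So $h_0$ is selected.

Let $Q$ have labels $(+1,-1,-1)$. Then $R_Q(h_0)=1$. The uniform posterior on $\{h_1,h_2\}$ has $U_Q=\frac12\Phi_Q(\eta)\le\frac13+\frac32\eta$. ∎

By (i), adapting to all divergences costs no more than adapting to the value of $\chi^2$ in (1).

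If arbitrary classifiers were allowed, the factor 2 would be easy. The optimal source classifier has target risk at most $\Phi_Q(D_s[\eta])\le2U_Q(\rho)$, because $P_s(W_\rho>c)\ge D_s[\eta]$ for $c<\frac12$. The difficulty is to remain a Gibbs classifier over $\mathcal H$. This restriction has an unbounded cost without $D_t$, and Theorem 3 shows that it adds no worst-case cost once $D_t$ is known.

### 4.3 A Bound from Finite Samples

The posterior of Theorem 3 depends on $\eta$, which cannot be estimated at a distribution-free rate. However, its proof uses only a small family of tests. We exploit this with the sampling of voters from [15] and the multicalibration procedure of [16]. Multicalibration was applied to covariate shift in [17].

**Theorem 7.** *There is an absolute constant $C$ with the following property. For every integer $L\ge2$ and $\varepsilon=1/L$, there is a learning rule $(S,T)\mapsto\hat\rho$ such that, for all $P_s$, $P_t$, $\delta\in(0,1]$ and $m\ge C\varepsilon^{-8}\ln(n/\delta)$, with probability at least $1-\delta$,*
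$$\forall\rho\text{ on }\mathcal H,\qquad R_{P_t}(G_{\hat\rho})\le2\,U_{P_t}(\rho)+71\,\Phi_{P_t}(\varepsilon).$$

*Proof.* Write $\Phi=\Phi_{P_t}$ and $U=U_{P_t}$, and identify $S$ with its empirical distribution.

*Step 1: sparse posteriors.* Let $k=L^3$, and let $\Sigma$ be the set of empirical distributions of $k$ voters. Draw $k$ voters independently from $\rho$. By Chebyshev's inequality and Fubini's theorem, some outcome $\sigma\in\Sigma$ satisfies $P_s(W_\sigma>W_\rho+\varepsilon)\le\varepsilon$. Subadditivity of $\Phi$ then gives
$$U(\sigma)\le U(\rho)+\varepsilon+\Phi(\varepsilon).\tag{4}$$
Each rounding of a $\sigma\in\Sigma$, as in Lemma 5, splits $X$ into three parts: predict $+1$, predict $-1$, or toss a fair coin. These partitions do not depend on $\eta$, and there are at most $(k+1)n^k$ of them. A pair of partitions defines nine *cells*.

*Step 2: a surrogate source.* We build $v:X\to\{0,\varepsilon,\dots,1\}$, starting from $v=0$. Suppose that the intersection $A$ of a cell and a level set of $v$ satisfies
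$$\big|S[(\mathbf 1_{y=1}-v)\mathbf 1_A]\big|\ge\varepsilon S[\mathbf 1_A]+\varepsilon^2 .$$
Then move $v$ by $\varepsilon$ on $A$, in the direction of this residual, and repeat.

Each move lowers $S[(\mathbf 1_{y=1}-v)^2]$ by at least $2\varepsilon^3$, so there are at most $L^3$ moves. The final $v$ thus belongs to a fixed family whose cardinality has logarithm $O(L^6\ln n)$. Let $\hat P$ draw an input $x$ from $S$ and label it $+1$ with probability $v(x)$.

Define rare labels and basic tests using $v$. A pair of partitions, together with the identity of the rare label, splits $X$ into 18 pieces. Let $\Psi_v$ be the convex hull of the tests that, for some pair, use one basic test on each piece. It has at most $8^{18}(k+1)^2n^{2k}$ generators. It contains every $W_\rho$, and the indicator of $\{W_\sigma>c\}$ for all $\sigma\in\Sigma$ and $c\in(0,1)$.

For a generator $\psi$, the difference $\psi(x,1)-\psi(x,-1)\in[-1,1]$ is constant on each of the $9(L+1)$ corresponding sets $A$. The stopping rule therefore gives
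$$|\hat P[\psi]-S[\psi]|\le\varepsilon+9(L+1)\varepsilon^2\le15\varepsilon\qquad\text{for all }\psi\in\Psi_v.\tag{5}$$

*Step 3: the rule.* Define $\hat\Phi_Q$ and $\hat U_Q$ as in Definition 2, with source $\hat P$ and with tests restricted to $\Psi_v$. For classifiers in $\Sigma$, the proof of Lemma 5 uses only the monotonicity of $\Phi_Q$ and tests in $\Psi_v$. So it applies to $\hat U$.

Lemma 4 now gives a posterior $\hat\rho$ with $R_Q(G_{\hat\rho})\le2\hat U_Q(\sigma)$, for all $\sigma\in\Sigma$ and all $Q$ whose marginal is the empirical distribution of $T$. The rule outputs such a posterior. It uses no target label.

*Step 4: generalization.* Let $\hat Q$ be the empirical distribution of $T$ with its hidden labels. Apply Hoeffding's inequality and a union bound over all possible $v$ and all generators. With probability at least $1-\delta$,
$$|S[\psi]-P_s[\psi]|\le\varepsilon\quad\text{and}\quad|\hat Q[\psi]-P_t[\psi]|\le\varepsilon\qquad\text{for all }\psi\in\Psi_v.$$
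Together with (5), this yields
$$\hat\Phi_{\hat Q}(a)\le\Phi(a+16\varepsilon)+\varepsilon,\qquad\hat P(W_\sigma>c)\le P_s(W_\sigma>c)+16\varepsilon.$$
Hence
$$R_{P_t}(G_{\hat\rho})\le\varepsilon+2\hat U_{\hat Q}(\sigma)\le2U(\sigma)+2\Phi(32\varepsilon)+3\varepsilon.$$
We conclude by (4), $\Phi(32\varepsilon)\le32\Phi(\varepsilon)$ and $\varepsilon\le\Phi(\varepsilon)$. ∎

The remainder tends to zero with $\varepsilon$ for every $P_t\ll P_s$. We have not optimized the exponent 8, and we do not claim that this rule is computationally efficient.

### 4.4 On Bounds That Use the Target Marginal

Some bounds combine a divergence with the target disagreement, as in [3], and can then be smaller than $U_Q$. For a fixed divergence, the factor 2 holds against all such bounds too.

Let $f:[0,\infty)\to\mathbb R$ be continuous and strictly convex. Assume $D_t\ll D_s$ and $D_f(D_t\|D_s)<\infty$. For $\kappa\ge0$, let $\mathcal Q_\kappa$ be the set of domains $Q\ll P_s$ with marginal $D_t$ and
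$$D_f(Q\|P_s)\le D_f(D_t\|D_s)+\kappa.$$
Then $\omega_\kappa(\rho)=\sup_{Q\in\mathcal Q_\kappa}R_Q(G_\rho)$ is the smallest valid bound given $P_s$, $D_t$ and $\kappa$.

**Theorem 8.** *There is a posterior $\hat\rho$ such that $\omega_\kappa(\hat\rho)\le2\,\omega_\kappa(\rho)$ for all $\kappa\ge0$ and all $\rho$. The factor 2 is optimal for every such $f$.*

*Proof.* Let $w=dD_t/dD_s$. The excess divergence of $Q$ is $D_s[k_x(r(x))]$, where
$$k_x(r)=\eta f\Big(\frac{wr}{\eta}\Big)+(1-\eta)f\Big(\frac{w(1-r)}{1-\eta}\Big)-f(w)$$
if $\eta w>0$. This function is convex, continuous and nonnegative, and it vanishes only at $r=\eta$. Hence
$$\{r\in[0,1]:k_x(r)\le z\}=[\eta-\Delta_x^-(z),\ \eta+\Delta_x^+(z)],$$
where $\Delta_x^\pm$ are continuous, concave, nondecreasing and zero at $0$. If $\eta w=0$, the value $r=\eta$ is forced or irrelevant. Such points contribute nothing, and we set $\Delta^\pm_x=0$ there.

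For a family $(g_x)$ with these four properties, put
$$I_g(\kappa)=\sup\{D_s[g_x(z(x))]:\ z\ge0,\ D_s[z]\le\kappa\}.$$
Each derivative $g_x'$ is nonincreasing. So $I_g(\kappa)$ is the supremum of the integral of $g'$ over subsets of $X\times(0,\infty)$ with $(D_s\otimes\mathrm{Leb})$-measure at most $\kappa$. On a nonatomic space, this supremum equals $\int_0^\kappa(g')^*$, where the star denotes decreasing rearrangement [13, Chapter 2]. Consequently, if $g'\le\bar g'$, then $I_{\bar g}-I_g$ is nondecreasing.

Let $u$ describe $G_\rho$. We have $\omega_\kappa(\rho)=\omega_0(\rho)+I_g(\kappa)$ for $g_x=w|1-2u|\Delta_x^\pm$, where the sign is that of $1-2u$. Let $M=I_{\bar g}$ for $\bar g_x=w(\Delta_x^++\Delta_x^-)$. Then, for $\kappa\le\kappa'$,
$$\omega_{\kappa'}(\rho)-\omega_\kappa(\rho)\le M(\kappa')-M(\kappa),\qquad M(\kappa)\le2\,\omega_\kappa(\rho).\tag{6}$$
The second inequality follows from $\ell(u,r)+\ell(u,r')\ge|r-r'|$, applied to the two endpoints of each interval.

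Apply Lemma 4 to all triples $(\kappa,Q,\rho)$ with $Q\in\mathcal Q_\kappa$, taking $b=\alpha=\omega_\kappa(\rho)$ and $\beta=M(\kappa)$. By (6), $R_{Q_j}(G_{\rho_i})\le\omega_0(\rho_i)+M(\kappa_j)$, which gives (a). If $\kappa_i\le\kappa_j$, the left side of (b) is at most $2b_i+M(\kappa_j)\le2b_i+2b_j$.

The example of Proposition 6(i) proves optimality, since there $\mathcal Q_0=\{P_s\}$ and the uniform posterior always has risk $\frac12$. ∎

Theorem 8 is a statement about known $P_s$ and $D_t$, and its posterior may depend on $f$.

### 4.5 A PAC-Bayesian Bound for the Chi-Squared Case

Theorem 1 contains the joint error where (1) contains the variance. Against this larger bound the factor 2 disappears, and the algorithm is explicit.

We use the Prod algorithm [18] with a mixture of learning rates [19]. Let $\pi$ be a prior, $N=\lceil\log_2 2m\rceil$ and $\Xi=\{2^{-1},\dots,2^{-N}\}$. After receiving gains $z_1,\dots,z_{i-1}:\mathcal H\to[-1,1]$, Prod outputs the distribution proportional to
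$$\pi(h)\sum_{\xi\in\Xi}\xi\prod_{j<i}(1+\xi z_j(h)).$$

Run two copies of Prod, with outputs $\rho_i$ and $\mu_i$ at round $i$. Let $g_i(x)$ be a label $y$ with $W_{\mu_i}(x,y)\le W_{\rho_i}(x,y)$, and put
$$a_i(x,y)=W_{\rho_i}(x,y)\,\mathbf 1_{y\ne g_i(x)},$$
$$J_i(\rho)=W_\rho(x_i,y_i)+W_\rho(x_i',g_i(x_i'))-W_\rho(x_i,g_i(x_i)).$$
Thus $J_i$ is a source loss plus a signed domain disagreement with an auxiliary classifier, as in [20]. The two copies receive the gains
$$z_i(h)=\tfrac13\big(J_i(\rho_i)-J_i(h)\big),\qquad z_i'(h)=\big(a_i(a_i-W_h)\big)(x_i,y_i).$$
The output is $\hat\rho=\frac1m\sum_i\rho_i$. Computing it takes $O(nm\log m)$ operations.

**Theorem 9.** *Let $\delta\in(0,1]$ and $\varepsilon_\rho=\sqrt{(\mathrm{KL}(\rho\|\pi)+\ln\frac{2N}\delta)/m}$. With probability at least $1-\delta$, for every $P_t$ with marginal $D_t$ and finite $\chi^2=\chi^2(P_t\|P_s)$, and for every $\rho$,*
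$$R_{P_t}(G_{\hat\rho})\le R_{P_s}(G_\rho)+\sqrt{\chi^2\,e_{P_s}(\rho)}+\big(14+11\sqrt{\chi^2}\big)\,\varepsilon_\rho .$$

*Proof.* Write $\varepsilon=\varepsilon_\rho$ and $e=e_{P_s}(\rho)$. Let $\mathbf E_i$ denote expectation given the first $i-1$ rounds.

*Step 1: a bound for Prod.* Both copies receive gains in $[-1,1]$ with nonpositive mean under their current output. For the second copy, this is because $W_{\mu_i}\ge W_{\rho_i}$ when $y\ne g_i(x)$.

Consider either copy, and denote its gains by $z_i$. By induction on the rounds, the products $Z_\xi=\prod_i(1+\xi z_i)$ satisfy $\sum_\xi\mathbf E_\pi Z_\xi\le N$. The products
$$Z'_\xi=\prod_i\frac{(1+\xi z_i)^{-1}}{\mathbf E_i(1+\xi z_i)^{-1}}$$
have mean 1. So $\sum_\xi\mathbf E_\pi Z'_\xi\le2N/\delta$ with probability at least $1-\delta/2$.

Since $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-\frac12$, we have $\ln(Z_\xi Z'_\xi)\ge\sum_i\mathbf E_i(\xi z_i-2\xi^2z_i^2)$. Apply the change of measure inequality $\mathbf E_\rho\ln Z\le\mathrm{KL}(\rho\|\pi)+\ln\mathbf E_\pi Z$ to both factors. For any $A\in[0,1]$ with $\frac1m\sum_i\mathbf E_\rho\mathbf E_iz_i^2\le A^2$, we obtain
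$$\frac1m\sum_i\mathbf E_\rho\mathbf E_iz_i\le\min_{\xi\in\Xi}\Big(2\xi A^2+\frac{2\varepsilon^2}\xi\Big)\le\sqrt{18}\,A\varepsilon+4\varepsilon^2.\tag{7}$$
For the last inequality, take $\xi=\frac12$ if $A<2\varepsilon$. Otherwise, take $\xi$ within a factor $\sqrt2$ of $\varepsilon/A\in[2^{-N},\frac12]$. With probability at least $1-\delta$, (7) holds for both copies and all $\rho$.

*Step 2: a decomposition.* Let $F_i(x,y)=W_{\rho_i}(x,y)-(W_{\rho_i}-W_\rho)(x,g_i(x))$. The subtracted term does not depend on $y$, so
$$R_{P_t}(G_{\rho_i})-R_{P_s}(G_\rho)=3\,\mathbf E_\rho\mathbf E_iz_i+P_t[F_i]-P_s[F_i].$$
Moreover, $F_i=W_\rho$ when $y=g_i(x)$, and $F_i=2W_{\rho_i}-W_\rho$ otherwise. In both cases,
$$F_i^2=W_\rho^2+4a_i(a_i-W_\rho).$$
Put $\Gamma=\frac1m\sum_iP_s[a_i(a_i-W_\rho)]$. Average over $i$, and use Cauchy–Schwarz and (7) with $A=1$. This gives
$$R_{P_t}(G_{\hat\rho})-R_{P_s}(G_\rho)\le3\sqrt{18}\,\varepsilon+12\varepsilon^2+\sqrt{\chi^2\,(e+4\Gamma)}.\tag{8}$$

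*Step 3: the joint error.* Since $|z_i'|\le a_i(x_i,y_i)$, we may apply (7) to the second copy with $A^2=\frac1m\sum_iP_s[a_i^2]$. With Cauchy–Schwarz for the lower bound, we get
$$A^2-A\sqrt e\le\Gamma\le\sqrt{18}\,A\varepsilon+4\varepsilon^2.$$
It follows that $A\le\sqrt e+22\varepsilon/\sqrt{18}$, and then that $\Gamma\le\sqrt{18e}\,\varepsilon+26\varepsilon^2$. Hence $e+4\Gamma\le(\sqrt e+11\varepsilon)^2$.

If $\varepsilon\le\frac1{14}$, the first two terms on the right of (8) sum to at most $14\varepsilon$, which proves the bound. If $\varepsilon>\frac1{14}$, the bound exceeds 1 and holds trivially. ∎

Up to the sampling term, this algorithm does at least as well as the chi-squared bound of Theorem 1 minimized with the true divergence. When the two domains coincide, it matches the best source risk up to the same term. The divergence in [1] therefore needs to be neither estimated nor tuned.

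## References

[1] P. Germain, A. Habrard, F. Laviolette, and E. Morvant. An improvement to the domain adaptation bound in a PAC-Bayesian context. arXiv:1501.03002, 2015.

[2] P. Germain, A. Habrard, F. Laviolette, and E. Morvant. A PAC-Bayesian approach for domain adaptation with specialization to linear classifiers. In *ICML*, 2013.

[3] P. Germain, A. Habrard, F. Laviolette, and E. Morvant. A new PAC-Bayesian perspective on domain adaptation. In *ICML*, 2016.

[4] Y. Mansour, M. Mohri, and A. Rostamizadeh. Multiple source adaptation and the Rényi divergence. In *UAI*, 2009.

[5] J. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 2021.

[6] E. Aigner-Horev, D. Rosenberg, and R. Weiss. The sample complexity of distributionally robust PAC learning under Cressie–Read divergences. arXiv:2608.04686, 2026.

[7] Z. Li, X. Mao, Y. Xu, and R. Zhan. Statistical properties of robust learning under distributional shifts. arXiv:2608.13133, 2026.

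[8] W. Hu, G. Niu, I. Sato, and M. Sugiyama. Does distributionally robust supervised learning give robust classifiers? In *ICML*, 2018.

[9] W. Zellinger et al. The balancing principle for parameter choice in distance-regularized domain adaptation. In *NeurIPS*, 2021.

[10] M. Sugiyama, M. Krauledat, and K.-R. Müller. Covariate shift adaptation by importance weighted cross validation. *JMLR*, 2007.

[11] M.-C. Dinu et al. Addressing parameter choice issues in unsupervised domain adaptation by aggregation. In *ICLR*, 2023.

[12] K. Wang. Pseudo-labeling for kernel ridge regression under covariate shift. arXiv:2302.10160, 2023.

[13] C. Bennett and R. Sharpley. *Interpolation of Operators*. Academic Press, 1988.

[14] O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. In *COLT*, 2019.

[15] R. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.

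[16] Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

[17] M. Kim, C. Kern, S. Goldwasser, F. Kreuter, and O. Reingold. Universal adaptability: target-independent inference that competes with propensity scoring. *PNAS*, 2022.

[18] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[19] W. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. In *COLT*, 2015.

[20] Y. Zhang, T. Liu, M. Long, and M. Jordan. Bridging theory and algorithm for domain adaptation. In *ICML*, 2019.
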